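\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jind}{J_{\rm ind}}
\newcommand{\Jcoh}{J^*_{\rm coh}}

\title{\textbf{Exact Competitive Ratios for\\ Prefix-Cached Language Model Serving}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A radix-tree cache can evict only leaves, and under attention the deepest blocks
are the most expensive to recompute. For clairvoyant caches of fixed capacity,
this restriction is known to cost a factor linear in the context length. We prove
that it does not change the optimal deterministic competitive ratio. Suppose block
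cost is concave in depth, as it is for attention. Then an online leaf-eviction rule
with $k$ blocks is $k/(k-h+1)$-competitive against a clairvoyant cache of $h$
blocks that may store and reuse arbitrary subsets. When memory is priced by time,
the same rule is $2$-competitive. Both ratios are optimal, and the first fails by
an unbounded factor for every power-law prefill cost steeper than quadratic. We
also determine the other worst-case ratios of prefix-closed retention in the priced
model: $4/3$ with clairvoyance and $1+\tanh 1\approx1.762$ online with
randomization. They are instances of sharp formulas that cover arbitrary block
costs and sizes. Static timeouts, even when fitted per block in hindsight, can be
worse than the online rule by a factor $\Omega(\sqrt L)$ on contexts of $L$ blocks.
\end{abstract}

\section{Introduction}
A language-model server avoids prefill work by keeping the key--value blocks of
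earlier prompts. In a radix-tree store, a block stays resident only while all
blocks before it do \cite{sglang}. Following Gupta \cite{pcr}, we call such a store
\emph{coherent}. That paper prices storage time against recomputation, finds the
best static timeouts for a given trace by a minimum cut, and certifies the cost of
coherence on that trace. Its fitted timeouts transfer unevenly to later requests,
and it leaves online adaptation open.

The difficulty appears as soon as cost depends on position. Take one idle prompt
of $L$ blocks. Block $d$ costs $d$ to recompute and $1$ per unit time to store. The
classical break-even rule drops block $1$ at time $1$, block $2$ at time $2$, and so
on. A coherent store must evict in the opposite order. Suppose it evicts at the
same times, from the other end. By an integer time $t\le L$ it has discarded work
worth
\begin{equation}\label{eq:conj}
 L+(L-1)+\dots+(L-t+1)=\sum_{d=1}^L\min\{t,d\},
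\end{equation}
which is exactly what an unconstrained clairvoyant store pays if the prompt
returns at time $t$. Our main argument shows that this identity survives, as an
inequality, under arbitrary branching and arbitrary partial refreshes.

Three questions follow. How well can a coherent store do without knowing the
future? How much of its loss is due to coherence alone? And can well-fitted
timeouts replace adaptation? We compare throughout with a clairvoyant
\emph{gap-tolerant} store, which may hold any set of blocks and recomputes only
the missing ones. Table~\ref{tab:main} summarizes the answers. The contributions are:
\begin{enumerate}
\item A deterministic coherent policy, \emph{subtree balancing}, that attains the
classical ratios $2$ and $k/(k-h+1)$ for every concave cost profile
(Theorems~\ref{thm:balance} and~\ref{thm:capacity}).
\item A bound on the price of coherence for arbitrary costs and sizes, in terms of
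one growth index (Theorem~\ref{thm:price}).
\item A randomized coherent policy, \emph{pooled clocks}, with the optimal ratio
for every value of that index (Theorem~\ref{thm:clock}).
\item Matching lower bounds, a threshold at quadratic prefill cost, and a
separation from static timeouts (Section~\ref{sec:lower}).
\end{enumerate}
Break-even timeouts, the virtual clock of GreedyDual and isotonic regression are
standard tools. The new parts are the two coherent policies and their exact
comparison with a benchmark that ignores prefix dependencies.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
Memory model & Policy & Gap-tolerant (classical) & Coherent (this paper)\\
\midrule
Capacity $k$ against $h$ & deterministic online & $k/(k-h+1)$ & $k/(k-h+1)$\\
Priced & deterministic online & $2$ & $2$\\
Priced & randomized online & $e/(e-1)$ & $1+\tanh 1$\\
Priced & clairvoyant & $1$ & $4/3$\\
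\bottomrule
\end{tabular}
\caption{Optimal ratios to the clairvoyant gap-tolerant optimum, in the worst case
over concave cost profiles, prefix forests and traces.}\label{tab:main}
\end{table}

\section{Relation to prior work}
\paragraph{Caching without dependencies.}
With priced storage, each item is a ski-rental problem. The optimal ratios are $2$
for deterministic policies \cite{kmrs} and $e/(e-1)$ for randomized ones
\cite{kmmo}; see \cite{linear} for a recent application. The clairvoyant optimum is
VMIN \cite{vmin}. With hard capacities, no deterministic policy beats $k/(k-h+1)$
\cite{st}, and GreedyDual attains this ratio for arbitrary costs \cite{young}.
When costs increase with depth, these policies need not be coherent.

\paragraph{Caching with dependencies.}
For unit costs, logarithmic randomized ratios are known for dependency graphs
\cite{dependency} and prefix trees \cite{wu}, and leaf-first LRU is
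$k/(k-h+1)$-competitive \cite{premix}. Coherence is then free even offline
\cite{convexity}. Elastic caching gives a deterministic ratio of $2$ for submodular
storage costs \cite{elastic}. The size of an ancestor closure is submodular, so
that result is the natural antecedent for competing with the best \emph{coherent}
schedule. Our benchmark does not pay for ancestors.

\paragraph{The closest results.}
The priced model, and the observation that orphaned blocks can be useful, come
from \cite{pcr}. Zhang \cite{convexity} studies hard capacity with block costs
$\alpha+\beta(d-1)$. That paper shows that the clairvoyant price of coherence can
approach $1+\beta(L-1)/(2\alpha)$ and that radix LRU has ratio
$\Omega(k+\beta k^2/\alpha)$. Its competitive upper bound is for a gap-tolerant
policy. Theorem~\ref{thm:capacity} obtains the optimal ratio with leaf evictions
only. It also shows that any constant fraction of extra memory reduces the linear
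penalty to a constant, even online.

\paragraph{Analytic tools.}
Isotonic regression is classical \cite{barlow}. Pooled clocks resemble the water
levels used in online submodular assignment \cite{osap}. Lemma~\ref{lem:level} is
in the spirit of the sharp rearrangement bounds for $A_1$ weights \cite{bsw}, which
also have power functions as extremizers. We prove the version needed here.

\section{Trace model and spell accounting}\label{sec:model}
Blocks form a finite rooted forest. Write $d(v)$ for the depth of $v$, with roots at
depth $1$, and $T_v$ for the subtree rooted at $v$. Block $v$ has size $c(v)>0$ and
recomputation cost $w(v)>0$. Both extend additively to sets. A request is a path
starting at a root. Arrival times are nondecreasing, and tied requests are served
one after another. A \emph{moment} is a point in the resulting order of events.

The resident set $S$ is initially empty. A request reuses its longest resident
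prefix, pays $w(v)$ for each remaining block $v$, and leaves its whole path
resident. Blocks enter in no other way and may be evicted at any moment. Choose the
time unit so that the storage price is one. The cost of a schedule is
\[
 J=\underbrace{\int_0^\infty c(S(t))\,dt}_{\text{rent}}+\text{recomputation cost}.
\]
For distinct timestamps, the utility in \cite{pcr} with rewards $w$ is a constant
minus $J$, except that it stops charging rent at a horizon. Such censoring can only
help our policies.

A schedule is coherent if $S$ is always closed under taking ancestors. Let $J^*$
and $\Jcoh$ be the least costs of all schedules and of coherent schedules. An online
policy knows neither future requests nor the end of the trace. Randomized policies
face a trace fixed in advance.

A \emph{spell} $e=(v,I)$ runs from an access of $v$ to its next access. The last
spell of each block is infinite. Define
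\begin{equation}\label{eq:ind}
 \Jind=\sum_{(v,I)}\min\{c(v)|I|,\,w(v)\}.
\end{equation}

\begin{lemma}[Spell accounting]\label{lem:spell}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $u$ is an ancestor of $v$, and spells $(u,I)$ and $(v,I')$ are current at
the same moment, then $I\subseteq I'$.
\item $\Jind$ is the optimal cost of a gap-tolerant store, and
$\Jind\le J^*\le\Jcoh$.
\item A coherent schedule that ends empty has recomputation cost equal to the sum
of $w(v)$ over its evictions.
\end{enumerate}
\end{lemma}
\begin{proof}
Each access of $v$ also accesses $u$, which gives (a). For (b), a block is either
stored throughout a finite spell or recomputed at its end. The infinite spell
accounts for the first access. A gap-tolerant store can make the cheaper choice
separately in every spell. For (c), a coherent store recomputes exactly the blocks
it loads, and each load is followed by one eviction.
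\end{proof}

A \emph{concave profile} has $c\equiv1$ and $w(v)=w_{d(v)}$, where $w_0=0$ and the
increments $\delta_d=w_d-w_{d-1}$ satisfy
\begin{equation}\label{eq:concave}
 \delta_1\ge\delta_2\ge\dots\ge0 .
\end{equation}
This includes the attention cost $w_d=\alpha+\beta(d-1)$ whenever
$\alpha\ge\beta\ge0$, and its sliding-window truncations. The profiles used in
\cite{convexity} have $(\alpha,\beta)=(865,2)$ and $(10,1)$.

\section{Subtree balancing and the deterministic ratios}\label{sec:balance}
Fix a concave profile. Call a block \emph{live} if it was last accessed less than
$w(v)$ time units ago, and let $A$ be the set of live blocks. This is the content of
a store with independent break-even timeouts. By~\eqref{eq:ind},
\begin{equation}\label{eq:live}
 \int_0^\infty|A(t)|\,dt=\Jind .
\end{equation}
Define the \emph{surplus} of a block $u$ by
\[
 f(u)=|A\cap T_u|-|S\cap T_u|.
\]
\begin{quote}
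\textbf{Subtree balancing.} While some surplus is negative, choose a deepest block
$u$ with $f(u)<0$ and evict any leaf of $S$ in $T_u$. Call $u$ the \emph{trigger}
of that eviction.
\end{quote}
The policy is online and coherent. A request never creates a negative surplus.
Indeed, subtrees off its path are unchanged, and each block on the path becomes
both live and resident. The next lemma says that evictions occur only when no
surplus is left to spend.

\begin{lemma}[Tightness at an eviction]\label{lem:tight}
Consider the moment just after an eviction with trigger $u$. If $u$ itself was
evicted, then $T_u$ contains no live block. Otherwise, let $Q\subseteq T_u$ be a
connected set of resident blocks containing $u$, and let $v_1,\dots,v_r$ be distinct
nonresident blocks whose parents lie in $Q$. Then
\[
 \sum_{i=1}^r|A\cap T_{v_i}|\le|Q\setminus A|.
\]
\end{lemma}
\begin{proof}
Before the eviction, all proper descendants of $u$ have nonnegative surplus, so
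$f(u)=-1$. Afterwards $f(u)=0$ and $f\ge0$ on $T_u$. This proves the first claim. For
the second,
\[
 0=f(u)=-|Q\setminus A|+\sum_{v\notin Q,\ \mathrm{parent}(v)\in Q}f(v).
\]
All terms of the sum are nonnegative, and $f(v_i)=|A\cap T_{v_i}|$ by coherence.
\end{proof}

\begin{theorem}[Optimal deterministic retention]\label{thm:balance}
For every concave profile, forest and trace, subtree balancing has rent at most
$\Jind$ and recomputation cost at most $\Jind$. Hence $J\le2\Jind$.
\end{theorem}
\begin{proof}
Summing $f\ge0$ over the roots gives $|S|\le|A|$. The rent bound follows
from~\eqref{eq:live}, and the store ends empty.

Call a spell $(v,I)$ \emph{cut} if $v$ is evicted during it, and \emph{kept}
otherwise. Call it \emph{short} if $|I|<w(v)$, and \emph{long} otherwise. A block is
live throughout a short spell. Thus a resident block outside $A$ is in a long spell.
By Lemma~\ref{lem:spell}(c), it suffices to prove
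\begin{equation}\label{eq:goal}
 \sum_{(v,I)\text{ cut and short}}\bigl(w(v)-|I|\bigr)
 \le\sum_{(v,I)\text{ kept}}\min\{|I|,w(v)\}.
\end{equation}
We call the terms on the left \emph{deficits} and charge them to kept spells.

\smallskip\noindent\emph{Clusters.}
For each cut spell, look at the spell of the parent block that is current at the
eviction. If it exists and is also cut, link the former to the latter. The links
partition the cut spells into rooted trees, called clusters. Fix a cluster $\Gamma$.
Let $v$ be the block of its top spell, let $D=d(v)$, and let $s$ be the moment just
after $v$ is evicted in that spell. Lemma~\ref{lem:spell}(a) gives two facts.
\begin{enumerate}[label=(\roman*)]
\item Every spell of $\Gamma$ contains the top spell, so it is current at $s$. The
blocks of $\Gamma$ therefore form a connected subset of $T_v$ containing $v$.
\item Every proper ancestor of $v$ is in a kept spell at $s$. For the parent, this
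is the definition of the top. The spell of a higher ancestor lies inside that of
the parent, during which both blocks are resident.
\end{enumerate}
Let $m$ be the number of short spells in $\Gamma$, and assume $m>0$. At $s$, the
subtree $T_v$ contains at least $m$ live blocks. By Lemma~\ref{lem:tight}, the
trigger is a proper ancestor of $v$, and at least $m$ blocks on the path from the
trigger to the parent of $v$ are in long spells.

Call the $m$ deepest proper ancestors of $v$ that are in long spells at $s$ the
\emph{sponsors} of $\Gamma$. They all lie at or below the trigger. Write their
depths as $D>d_1>\dots>d_m$. For each $j$ with $d_i\le j<D$, sponsor $i$ charges
$\delta_{j+1}$ to the spell, current at $s$, of the ancestor of $v$ at depth $j$.
By (ii), only kept spells are charged. Sponsor $i$ charges $w_D-w_{d_i}$ in total.

\smallskip\noindent\emph{The charges cover the deficits.}
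List the blocks of the short spells of $\Gamma$ as $x_1,\dots,x_m$ by nondecreasing
depth. At most $i$ of them lie on the root path of $x_i$. Let $y$ be the deepest
ancestor of $x_i$ that is in a long spell at $s$. The spell of $x_i$ contains that of
$y$, so its deficit is at most $w(x_i)-w(y)$.

If $y\in T_v$, all blocks after $y$ up to $x_i$ are short members of $\Gamma$, so
$d(x_i)-d(y)\le i$. Otherwise $d(y)=d_1$ and all blocks from $v$ to $x_i$ are short
members, so $d(x_i)\le D+i-1$. In both cases
\[
 d(y)\ge d_i
 \qquad\text{and}\qquad
 d(x_i)-d(y)\le D-d_1+i-1\le D-d_i .
\]
By~\eqref{eq:concave}, $w(x_i)-w(y)\le w_D-w_{d_i}$. Thus sponsor $i$ covers the
deficit of $x_i$.

\smallskip\noindent\emph{No kept spell is overcharged.}
Let a kept spell $(b,I)$ of depth $j$ receive $n>0$ charges. Let
$\Gamma_1,\dots,\Gamma_r$ be the clusters that charge it. Denote their top blocks by
$v_i$, their numbers of short spells by $m_i$, and their moments by
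$s_1<\dots<s_r$. These moments lie in $I$. No request touches $T_b$ during $I$, so no
block of $T_b$ changes its spell during $I$. In particular, the $v_i$ are distinct.

Let $Q_i$ be the set of blocks strictly between $b$ and $v_i$, and let $\ell_i$ of
them be in long spells. By (ii), $Q_i$ is resident throughout $I$. Sponsors are chosen
deepest first, so $\Gamma_i$ has exactly $m_i-\ell_i$ sponsors at or above $b$. Hence
$n=\sum_i(m_i-\ell_i)$.

At the moment $s_r$, every $v_i$ is nonresident and $T_{v_i}$ contains at least $m_i$
live blocks. The trigger $u$ of the eviction of $v_r$ is at or above $b$, because
some sponsor of $\Gamma_r$ is. Let $Q_0$ be the path from $u$ to $b$, inclusive.
Lemma~\ref{lem:tight} with $Q=Q_0\cup Q_1\cup\dots\cup Q_r$ gives
\[
 \sum_i m_i\le|Q_0\setminus A|+\sum_i\ell_i,
 \qquad\text{that is,}\qquad n\le|Q_0\setminus A|.
\]
Therefore $n\le j$, and some block of $Q_0\setminus A$ has depth at least $n$. Its
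spell has lasted at least $w_n$ and lies inside $I$. The total charge to $(b,I)$ is
\[
 n\,\delta_{j+1}\le\delta_1+\dots+\delta_n=w_n\le\min\{|I|,w(b)\}.
\]
This proves~\eqref{eq:goal}.
\end{proof}

On the idle prompt of the introduction, the policy evicts one leaf per time unit.
Identity~\eqref{eq:conj} shows that the recomputation bound is then an equality.

\subsection{Replacing the price by a hard capacity}
A cache of capacity $k$ starts empty and never holds more than $k$ blocks. It must
hold the entire path of a request when serving it, and it pays $w(v)$ for each block
$v$ that it loads. There is no rent. Assume that requests have at most $h\le k$
blocks. Let $M_h^*$ be the least cost of a clairvoyant gap-tolerant cache of
capacity $h$.

\begin{theorem}[Optimal deterministic eviction]\label{thm:capacity}
For every concave profile, there is a deterministic online coherent cache of
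capacity $k$, independent of $h$, whose cost on every trace is at most
\[
 \frac{k}{k-h+1}\,M_h^* .
\]
\end{theorem}
\begin{proof}
Run subtree balancing in virtual time, using the clock of GreedyDual \cite{young}.
When a request $P$ arrives, advance time by the least amount that makes
$|A\cup P|\le k$, and then present $P$ to the policy. Afterwards
$P\subseteq S$ and $|S|\le|A|\le k$. A block of $P$ that is evicted during the advance
can simply be left in place, which only lowers the cost. By
Theorem~\ref{thm:balance} and~\eqref{eq:live}, the cost is at most
$\int_0^\infty|A|\,dt$.

During the advance for $P$, let $O$ be the optimal cache after it has served $P$.
After the virtual time $T$ of the last request, let $O=O_{\rm end}$ be its final
content. Before time $T$ we have $|A\cup P|\ge k+1$ and $P\subseteq O$, so
$|A\setminus O|\ge k-h+1$.

A block $v$ can lie in $A\setminus O$ only during a spell in which the optimal cache
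evicts it, and it is live for at most $w(v)$ time units of that spell. The evictions
of the optimal cache have total weight $M_h^*-w(O_{\rm end})$. Hence
\[
 \int_0^\infty|A\setminus O|\,dt\le M_h^*-w(O_{\rm end}),
 \qquad
 \int_T^\infty|A\cap O|\,dt\le w(O_{\rm end}).
\]
Adding these gives $(k-h+1)T+\int_T^\infty|A|\,dt\le M_h^*$. The theorem follows
because $\int_0^\infty|A|\,dt\le kT+\int_T^\infty|A|\,dt$.
\end{proof}

For example, a radix cache with twice the memory recomputes at most twice as much as
any clairvoyant gap-tolerant cache, whatever the context length.

\section{The price of coherence and randomized policies}\label{sec:general}
We return to priced memory and allow arbitrary sizes and costs. The \emph{growth
index} is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
 \frac{w(v)}{c(v)}\le\kappa\,\frac{w(Q)}{c(Q)}
\end{equation}
whenever $Q$ is a nonempty run of consecutive ancestors ending at the parent of $v$.
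A concave profile has index at most $2$. Indeed, $w_d/d$ is nonincreasing, so the
mean of $w_a,\dots,w_b$ is at least $w_{b+1}(a+b)/(2b+2)\ge w_{b+1}/2$.

With $U$ uniform on $(0,1)$, define
\[
 Z_\kappa=\kappa U^{\kappa-1},\qquad
 P_\kappa=\frac1{\E\min\{1,Z_\kappa\}},\qquad
 R_\kappa=\frac1{1-\E e^{-Z_\kappa}} .
\]
Then $\E Z_\kappa=1$, $(P_1,R_1)=(1,e/(e-1))$ and $(P_2,R_2)=(4/3,\,1+\tanh1)$.

For a fixed trace and $\theta\ge0$, let $K(\theta)$ be the minimum, over coherent
schedules, of rent plus $\theta$ times recomputation cost. Thus $K(1)=\Jcoh$. We will
bound an average of $K$ by $\Jind$, and then bound an online policy by that average.

Both steps use isotonic regression. On a finite partial order with positive weights
$p$, let $\Pi y$ be the $p$-weighted least-squares projection of $y$ onto the cone of
nondecreasing functions. A \emph{lower set} contains all predecessors of its members.

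\begin{lemma}[Standard properties of $\Pi$]\label{lem:iso}
For every lower set $D$, $\sum_Dp\,\Pi y\le\sum_Dp\,y$. Equality holds when $D$ is a
sublevel set of $\Pi y$. Moreover, $y\le y'$ implies $\Pi y\le\Pi y'$.
\end{lemma}
\begin{proof}
The function $\Pi y-\varepsilon\one_D$ is nondecreasing for $\varepsilon>0$. If $D$ is a
sublevel set, this also holds for small $\varepsilon<0$. First-order optimality gives
the first two claims.

If the last claim fails, there is a $\theta$ for which $D=\{\Pi y\le\theta\}$ and
$D'=\{\Pi y'\le\theta\}$ have $G=D'\setminus D\ne\emptyset$. Comparing $D\cup D'$ with
$D$, and $D\cap D'$ with $D'$, gives
$\sum_Gp\,y\ge\sum_Gp\,\Pi y>\theta\sum_Gp\ge\sum_Gp\,\Pi y'\ge\sum_Gp\,y'$.
This contradicts $y\le y'$.
\end{proof}

\subsection{Clairvoyant coherent schedules}
Assume for now that timestamps are distinct, and that~\eqref{eq:kappa} holds with
$\kappa>1$. Order the finite spells by $(u,I)\preceq(v,I')$ if $v\in T_u$ and
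$I\subseteq I'$. For $e=(v,I)$ put
\[
 \mu(e)=c(v)|I|,\qquad z(e)=w(v)/\mu(e).
\]
Let $z^*=-\Pi(-z)$ be the nonincreasing regression of $z$ with weights $\mu$.

\begin{lemma}[Dispersion on a level set]\label{lem:level}
On every level set $B=\{z^*=m\}$,
\[
 \int_B\min\{1,z\}\,d\mu\ \ge\ \mu(B)\,\E\min\{1,mZ_\kappa\}.
\]
\end{lemma}
\begin{proof}
Put $q=\kappa/(\kappa-1)$. For $e\in B$, let $M(e)=\max\{z(e'):e\preceq e'\in B\}$ and
$N(e)=\max\{1,M(e)\}$.

Fix a time $t$ at which no request arrives, and consider the spells of $B$ that
contain $t$. They are ordered as their blocks are. Every successor of such a spell
contains $t$, and a spell lying between two members of $B$ belongs to $B$. So each
such $e$ with $z(e)<M(e)$ can be joined to one child in $B$ with the same value of
$M$. This partitions the spells into paths. On each path, $M$ is constant and equals
the value of $z$ at the last spell.

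Consider one path and write $c_e$ for the size of the block of $e$. Let
$H(a)=\sum_ec_e(a-z(e))_+$. For $0<a\le M$, each maximal run $Q$ with $z<a$ is followed
by a spell $e'=(v,I')$ with $z(e')\ge a$. No spell of $Q$ is longer than $I'$. Hence,
by~\eqref{eq:kappa},
\[
 \sum_{e\in Q}c_ez(e)\ge\frac{w(Q)}{|I'|}\ge\frac{c(Q)\,z(e')}{\kappa}
 \ge\frac{c(Q)\,a}{\kappa}.
\]
Summing over the runs gives $qH(a)\le aH'(a)$ wherever $H$ is differentiable. Thus
$H(a)/a^q$ is nondecreasing on $(0,M]$, and
\[
 \sum_ec_e(1-z(e))_+\le\sum_ec_e\,(N-z(e))N^{-q}.
\]
For $M>1$ this is $H(1)\le H(M)/M^q$, and for $M\le1$ it is an identity. Sum over the
paths and integrate over $t$ to obtain
\begin{equation}\label{eq:hardy}
 \int_B(1-z)_+\,d\mu\le\int_B(N-z)N^{-q}\,d\mu .
\end{equation}

If $D$ is a lower set within $B$, then $\{z^*>m\}\cup D$ is a lower set. By
Lemma~\ref{lem:iso}, $\int_D(z-m)\,d\mu\le0$, with equality for $D=B$. Consequently
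$\int_B\varphi\,(z-m)\,d\mu\ge0$ for every nondecreasing $\varphi$ on $B$. Take
$\varphi=N^{-q}$. The right side of~\eqref{eq:hardy} is then at most
\[
 \int_B(N-m)N^{-q}\,d\mu\le\mu(B)\max_{a\ge1}\,(a-m)a^{-q}.
\]
The maximum is $1-m$ if $\kappa m\le1$. Otherwise it is attained at $a=\kappa m$ and
equals $(\kappa m)^{1-q}/q$. Since
$\Pr(mZ_\kappa<s)=\min\{1,(s/(\kappa m))^{q-1}\}$, it equals $\E(1-mZ_\kappa)_+$ in both
cases. Finally, use $\min\{1,a\}=1-(1-a)_+$.
\end{proof}

\begin{theorem}[Price of coherence]\label{thm:price}
If the growth index is at most $\kappa$, every trace satisfies
\[
 \E K(Z_\kappa)\le\Jind
 \qquad\text{and}\qquad
 \Jcoh\le P_\kappa\,\Jind .
\]
For concave profiles, $\Jcoh\le\frac43\Jind$.
\end{theorem}
\begin{proof}
A clairvoyant schedule need only evict immediately after requests. So $K$ is a minimum
of finitely many continuous functions of $\theta$ and the arrival times. By continuity,
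we may assume distinct timestamps and $\kappa>1$.

Let $W_0$ be the cost of all first accesses, so that
$\Jind=W_0+\int\min\{1,z\}\,d\mu$. Keep the spells in the lower set $\{\theta z^*>1\}$,
and evict at the start of all other spells. This schedule is coherent. By
Lemma~\ref{lem:iso}, $z$ and $z^*$ have the same integral over the finite spells that
are not kept. Therefore
\[
 K(\theta)\le\theta W_0+\int\min\{1,\theta z^*\}\,d\mu .
\]
Set $\theta=Z_\kappa$, take expectations and apply Lemma~\ref{lem:level} to each level
set. This proves the first claim. The second follows from
$K(\theta)\ge\min\{1,\theta\}K(1)$.
\end{proof}

\subsection{Pooled clocks}
Give each block seen so far a clock $x_v\ge0$. A request sets the clocks on its path
to zero. If $x^0$ is the clock vector just after a request, then $s$ time units later,
and until the next request, it is
\begin{equation}\label{eq:clock}
 x(s)=\Pi\bigl(x^0+s\,c/w\bigr).
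\end{equation}
Here $\Pi$ uses the weights $w$ and the order in which ancestors precede descendants.
The \emph{threshold-$\theta$ policy} stores $S_\theta=\{v:x_v\le\theta\}$, for
$\theta>0$. In effect, a cheap ancestor passes part of its rent to the descendants that
need it.

Clocks are nondecreasing along root paths, and a reset preserves this property. By
Lemma~\ref{lem:iso}, they also never decrease between requests. So $S_\theta$ is
coherent and gains blocks only through requests. For a spell $e$ of block $v$, write
$w_e=w(v)$ and let $X_e$ be the value of $x_v$ at its end. Infinite spells have
$X_e=\infty$, since $\Pi y\ge\min y$.

\begin{lemma}[Clock accounting]\label{lem:clock}
The threshold-$\theta$ policy has cost
$\sum_ew_e\bigl(\min\{X_e,\theta\}+\one\{X_e>\theta\}\bigr)$. Moreover, for every
$\theta>0$,
\[
 \sum_ew_e\min\{X_e,\theta\}\le K(\theta).
\]
\end{lemma}
\begin{proof}
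Let $\Phi=\sum_vw(v)\min\{x_v,\theta\}$, summed over the blocks seen so far. Between
requests, Lemma~\ref{lem:iso} gives
\[
 \Phi(s)=\min_{D\text{ lower}}
 \Bigl\{\sum_{v\in D}w(v)x^0_v+s\,c(D)+\theta\sum_{v\notin D}w(v)\Bigr\},
\]
with the minimum attained at $D=S_\theta$. Hence $\Phi'(s)=c(S_\theta)$ for all but
finitely many $s$, and the rent is the total increase of $\Phi$ between requests. Spell
$e$ contributes $w_e\min\{X_e,\theta\}$ to that increase. It contains an eviction exactly
when $X_e>\theta$. Lemma~\ref{lem:spell}(c) now gives the cost formula.

Next take any coherent schedule and any interval between consecutive requests, of
length $s$. The set $D$ stored at its end is a lower set and was stored throughout. By
Lemma~\ref{lem:iso}, the rent for the interval is at least
$s\,c(D)\ge\sum_{v\in D}w(v)(x_v(s)-x^0_v)$. All these increments are nonnegative. So the
total rent is at least the sum of $w_eX_e$ over the finite spells that the schedule
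keeps. Every other finite spell ends with a recomputation, and each infinite spell
corresponds to a first access. Each of these contributes $\theta w_e$ to the objective.
\end{proof}

\begin{theorem}[Optimal randomized coherent retention]\label{thm:clock}
Let $Y$ be a unit exponential variable independent of $Z_\kappa$. Draw $\Theta$ once
from the law of $Z_\kappa-Y$ conditioned on being positive. The threshold-$\Theta$
policy satisfies
\[
 \E J\le R_\kappa\,\E K(Z_\kappa).
\]
If the growth index is at most $\kappa$, then $\E J\le R_\kappa\Jind$. For concave
profiles, the choice $\kappa=2$ gives $\E J\le(1+\tanh1)\Jind$.
\end{theorem}
\begin{proof}
We have $\Pr(Z_\kappa>Y)=1/R_\kappa$. Hence
\[
 g(x):=\Pr(\Theta>x)=R_\kappa\,e^x\int_x^\infty e^{-s}\Pr(Z_\kappa>s)\,ds ,
\]
so $g(0)=1$ and $g(x)-g'(x)=R_\kappa\Pr(Z_\kappa>x)$ almost everywhere. For
$x\in[0,\infty]$ it follows that
\[
 \E\bigl[\min\{x,\Theta\}+\one\{x>\Theta\}\bigr]
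 =\int_0^x(g-g')=R_\kappa\,\E\min\{x,Z_\kappa\}.
\]
The readings $X_e$ do not depend on $\Theta$. The two parts of Lemma~\ref{lem:clock}
therefore give
$\E J=R_\kappa\,\E\sum_ew_e\min\{X_e,Z_\kappa\}\le R_\kappa\,\E K(Z_\kappa)$.
Now apply Theorem~\ref{thm:price}.
\end{proof}

The first inequality makes no assumption on the costs. With $\kappa=1$, it gives the
ratio $e/(e-1)$ against $\Jcoh$ for arbitrary costs and sizes.

\section{Lower bounds}\label{sec:lower}
Requests of depth one recover ski rental and paging. The ratios in
Theorems~\ref{thm:balance} and~\ref{thm:capacity} are therefore optimal among all
deterministic online policies, coherent or not \cite{kmrs,st}. The other bounds need
deep prefixes. In the first two results below, the traces can be made arbitrarily long,
so additive constants do not help.

\subsection{The priced constants are exact}
\begin{theorem}[Sharpness]\label{thm:lower}
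For every $\kappa\ge1$, the constant $P_\kappa$ in Theorem~\ref{thm:price} cannot be
lowered. No randomized coherent online policy has ratio below $R_\kappa$ on all forests
of growth index at most $\kappa$. Both statements hold even against $J^*$, and for
$\kappa=2$ they hold within the concave profiles.
\end{theorem}
\begin{proof}
Take a path of $n$ blocks of unit size. Write $W_d=w_1+\dots+w_d$, set
$w_{d+1}=\kappa W_d/d$, and scale so that $W_n=n$. Then $w_{d+1}/w_d=(d+\kappa-1)/d$.
So the costs are nondecreasing, $W_d\le d$, and~\eqref{eq:kappa} holds. Also $w_d$ is
proportional to $\Gamma(d+\kappa-1)/\Gamma(d)\sim d^{\kappa-1}$. The empirical
distribution of $w_1,\dots,w_n$ thus converges to the law of $Z_\kappa$. For $\kappa=2$,
$w_d$ is proportional to $d$.

A \emph{staircase} requests the prefixes of lengths $1,\dots,n$ in immediate succession.
Repeat staircases, separated by idle periods. Each request restores the ancestors that
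the next block needs, so every retained orphan is reused. A period of length $G$
therefore contributes $\sum_d\min\{G,w_d\}$ to $J^*$.

First let $G=1$. A coherent schedule that holds $d$ blocks at the end of a period pays
at least $d+n-W_d\ge n$ for that period and the next staircase.

Next let the lengths be independent unit exponentials. Condition on the past and on the
random bits of a coherent online policy. Let $d(t)$ be the number of blocks it holds
after $t$ idle time units. Its expected cost for the period and the next staircase is at
least
\[
 \int_0^\infty e^{-t}\bigl(d(t)+n-W_{d(t)}\bigr)\,dt\ge n .
\]
The expected contribution to $J^*$ is $\sum_d(1-e^{-w_d})$.

Let the number of periods, and then $n$, tend to infinity. The two lower bounds tend to
$P_\kappa$ and $R_\kappa$.
\end{proof}
Ties are not essential here. Spacing the requests by $\varepsilon$ adds at most
$n^2\varepsilon$ per staircase to $J^*$ and preserves both bounds on coherent schedules.

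\subsection{Quadratic prefill cost is the threshold}
Let $w_d=d^\gamma$, so that a prompt of length $L$ costs $\Theta(L^{\gamma+1})$. Put
$\rho=k/(k-h+1)$. For $0\le\gamma\le1$, Theorem~\ref{thm:capacity} gives the ratio $\rho$.

\begin{proposition}[Failure beyond attention]\label{prop:threshold}
Let $\gamma\ge1$. There are capacities with arbitrarily large $\rho$, and traces, on which
every coherent cache of capacity $k$ costs at least
\[
 \Bigl(\frac{(\rho/4)^\gamma}{4(\gamma+1)}-o(1)\Bigr)M_h^*
\]
as the trace length grows. This includes clairvoyant caches.
\end{proposition}
\begin{proof}
In each round, request two disjoint paths of length $L$. For an even $b$ with
$2\le b\le L$, set $h=2L-b$ and $k=2L-b/2$. Then $L/b\le\rho\le4L/b$.

A gap-tolerant cache keeps the last $L-b$ blocks of both paths and reloads the two heads.
It pays at most $2b^{\gamma+1}$ per round after the first. A coherent cache starts each
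round with at least $b/2$ blocks missing. These form suffixes, so their mean cost is at
least the mean over a whole path, which is at least $L^\gamma/(\gamma+1)$. The ratio per
round is at least $(L/b)^\gamma/(4(\gamma+1))$.
\end{proof}
For $\gamma>1$, no coherent cache has ratio $O(\rho)$. For $\gamma=1$, neither
randomization nor clairvoyance can improve Theorem~\ref{thm:capacity} by more than a
constant factor at these capacities.

\subsection{Fitted timeouts do not replace adaptation}
\begin{proposition}[Separation from static timeouts]\label{prop:static}
Let $L$ be a perfect square and $w_d=d$. There is a trace on a path of $L$ blocks on which
every assignment of static reset-on-access timeouts costs at least $\sqrt L/12$ times as
much as subtree balancing. The timeouts may be unordered and chosen per block in hindsight.
\end{proposition}
\begin{proof}
Fix $N\ge\sqrt L$. Issue $N$ requests for the whole path and then $NL^{3/2}$ requests for
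the first block, all spaced $\sqrt L$ apart. If the first timeout is below $\sqrt L$, each
long request recomputes the whole path, at a total cost of at least $NL^2/2$. Otherwise the
first block stays resident throughout, and its rent is at least $NL^2$. On the other hand,
$\Jind\le L^2+NL\sqrt L+NL^{3/2}\le3NL^{3/2}$. Apply Theorem~\ref{thm:balance}.
\end{proof}

\section{Practical use and limitations}
Both policies need the block costs but no training trace. Subtree balancing needs only
last-access times and one counter per tree node, including nodes that are live but no
longer resident. It may evict any leaf below the trigger, so a reuse predictor can make
that choice without weakening the guarantee. In the priced model, the theorems also bound
what an engine can gain from reusing noncontiguous blocks. For concave profiles, this
saves at most a quarter of the optimal coherent cost.

The results are worst-case guarantees, and no experiments are reported. The ratios concern
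cost and do not imply multiplicative bounds on net utility. Service is instantaneous, and
the cost of a block does not depend on the request or on queueing. Some condition like
$\alpha\ge\beta$ is necessary in Theorem~\ref{thm:capacity}, since the lower bound of
\cite{convexity} exceeds $k$ when $\beta/\alpha$ is large.

Two ratios are not determined here. One is the deterministic ratio for nonconcave costs.
The other is the randomized ratio for policies that may keep orphans but reuse only
contiguous prefixes. For concave profiles, the latter lies between $e/(e-1)$ and
$1+\tanh1$.

\section{Conclusion}
Under attention costs, a radix cache that matches an independent-timeout cache in the
number of blocks per subtree attains the optimal deterministic ratios of caching without
dependencies. This holds for priced memory and for hard capacity. For hard capacity,
quadratic prefill is the steepest power law for which it is possible. With priced memory,
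coherence costs exactly $4/3$ in the worst case, and the best randomized coherent policy
has ratio $1+\tanh1$. None of these bounds depends on context length, whereas the loss of
the best static timeouts can grow with it.

\end{document}
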